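# Glivenko-Cantelli Theorems and Strong Laws for Multi-Sample U-Statistics along Arbitrary Arrays of Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider the empirical df of U-statistic structure built from several independent samples whose sizes tend to infinity through a prescribed array. For every array, every degree and every df $H$ with finite mean, we give an explicit condition which is necessary and sufficient for the strong law to hold for all kernels having df $H$. It consists of a moment test and a tail bound, with weights that count the dyadic cells of the array on certain hyperplanes. No regularity of the array or of $H$ is assumed. The same condition decides whether the weighted Glivenko-Cantelli theorem holds for all kernels, for weights in Wellner's class, and it yields strong laws for generalized L-statistics. In particular we find all arrays along which a finite mean is enough. We also show that the multi-sample weighted Glivenko-Cantelli theorem stated by Helmers, Janssen and Serfling needs a stronger hypothesis.

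## 1. Introduction

Let $\{X_i^{(j)}, i\ge1\}$, $1\le j\le c$, be independent i.i.d. sequences with values in arbitrary measurable spaces. Let $h$ be a real measurable kernel, not necessarily symmetric, which takes $m_j\ge 1$ arguments from the $j$-th sequence. For $\underline n=(n_1,\dots,n_c)$, let $U_{\underline n}(h)$ be the average of $h$ over all ordered choices of $m_j$ distinct observations among $X_1^{(j)},\dots,X_{n_j}^{(j)}$, $1\le j\le c$. Write $H_F$ for the df of $h$, and put
$$H_{\underline n}(y)=U_{\underline n}(1\{h\le y\}),\qquad y\in\mathbb R .$$
The degree $(m_1,\dots,m_c)$ is fixed throughout. A statement about "all kernels" includes all choices of the laws of the observations. An *array* is a set $\Lambda\subset\mathbb N^c$ on which $\min_j n_j$ is unbounded. A limit *along* $\Lambda$ is one with $\underline n\in\Lambda$ and $\min_j n_j\to\infty$.

For $c=1$, Hoeffding (1961) proved the strong law under $E|h|<\infty$. Helmers, Janssen and Serfling (1988) extended to $H_n$ the weighted Glivenko-Cantelli theorem of Wellner (1977) and the strong law for L-statistics of van Zwet (1980). For several samples they worked along arrays satisfying their Condition A, $\log\max_j n_j=o(\min_j n_j)$, and left the detailed theory for later. This raises the question of what a restriction on the sample sizes actually gains.

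Earlier answers concern special arrays. Sen (1977) showed that $E|h|(\log^+|h|)^{c-1}<\infty$ suffices along $\mathbb N^c$. McConnell (1987a; see also 1987b) characterized the kernels of degree $(1,1)$ obeying the strong law along $\mathbb N^2$. Zhang (1999) and Latała and Zinn (2000) gave criteria for nonnegative or symmetrized kernels with a single size parameter, and Gadidov (2005) reduced linear sectors to that case for symmetrized statistics. For i.i.d. random fields, the full lattice was treated by Smythe (1973), sectors by Gut (1983), and sectors with curved boundaries by Indlekofer and Klesov (2008).

Here we treat every array. Theorem 2.1 determines the df's $H$ with finite mean such that all kernels with $H_F=H$ obey the strong law along $\Lambda$. Theorem 2.2 does the same for weighted discrepancies. Section 3 gives the consequences for generalized L-statistics and for moment conditions. The optimal moment condition can depend on the degree, and a finite mean can suffice along arrays which are not finite unions of monotone sequences. On the other hand, Condition A does not by itself permit any weakening of Sen's moment condition. As in Helmers et al. (1988), our hypotheses are on $H_F$: when they fail, some kernel with that df violates the strong law, though others may obey it.

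The proofs (Sect. 4) show that the worst kernels are those whose large values occur in *sunflowers*, that is, families of tuples which share some observations and are otherwise disjoint. We combine the selection of a heavy core, as in Erdős and Rado (1960), a splitting argument in the spirit of Hoffmann-Jørgensen (1974), and an exponential bound for disjoint families of the kind used by Janson (1990). The method also settles the strong law for integrable i.i.d. fields along arbitrary arrays.

## 2. Glivenko-Cantelli Results along an Array

Let $M$ be the set of the $m=m_1+\dots+m_c$ arguments of the kernel. Associate with $\underline n$ the point $u(\underline n)\in\mathbb Z^M$ whose coordinate at each argument from sample $j$ is $\lfloor\log_2n_j\rfloor$. For an integer $a\ge1$ put
$$D=D^a=\{u(\underline n):\ \underline n\in\Lambda,\ \min_j n_j\ge2^a\}.$$
For $J\subset M$, let $u_J$ and $D_J$ denote projections on the coordinates in $J$. We write $|v|$ for the sum of the coordinates of a point $v$. For $K\subset J\subset M$, $J\ne\emptyset$, $v\in D_K$ and integers $s,k\ge0$, define
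$$N_{J,v}(s)=\#\{v'\in D_J:\ v'_K=v,\ |v'|=s\},\qquad 
\omega_v(k)=\max_{J\supset K}\ \max_{s\ge k}\ N_{J,v}(s)^{2^{k-s}}. \tag{2.1}$$
The maximum is attained because $N_{J,v}(s)\le(s+1)^m$. When $K=\emptyset$ we omit the subscript $v$. Finally let $\nu=\nu_0+\nu_1$, where
$$\nu_0(k)=\sum_{s\le k}2^{s-k}N_M(s),\qquad 
\nu_1(k)=\max_{K\neq\emptyset}\ \max_{i\le k}\sum_{v\in D_K,\ |v|=i}\omega_v(k). \tag{2.2}$$

To interpret these quantities, note that there are about $2^{|u_J|}$ ways of filling the arguments in $J$. Thus $N_J(s)$ counts the occasions on which one value of size $2^s$, depending on these arguments only, can disturb the average. Values of size $2^k$ can do so only in groups of $2^{s-k}$, which explains the root in (2.1). The set $K$ will be the core of a sunflower.

**Definition 2.1.** An integrable r.v. $W$ is *admissible* for $\Lambda$ if for every $\lambda>0$ there is an $a$ such that, with $D=D^a$,
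$$\sum_{k\ge0}\nu(k)\,2^kP\{2^k<\lambda|W|\le2^{k+1}\}<\infty \tag{2.3}$$
and
$$\sup_{k\ge0}\ \omega(k)\,2^kP\{\lambda|W|>2^k\}<\infty. \tag{2.4}$$

All the weights are nonincreasing in $a$. Consequently a sum of two r.v.'s with disjoint supports is admissible if and only if both are. Bounded r.v.'s are always admissible.

**Theorem 2.1.** *Let $\Lambda$ be any array, and let $W$ have df $H$ with $E|W|<\infty$. The following are equivalent.*

(a) *$W$ is admissible for $\Lambda$.*

(b) *For all kernels with $H_F=H$, $\int|H_{\underline n}-H|\,dy\to0$ a.s. along $\Lambda$.*

(c) *For all kernels with $H_F=H$, $U_{\underline n}(h)\to EW$ a.s. along $\Lambda$.*

The substance of the theorem lies in two lemmas, proved in Sect. 4.

**Lemma 2.1.** *If $h$ is admissible, then with probability 1*
$$\lim_{\beta\to\infty}\ \limsup_{\Lambda}\ U_{\underline n}(|h|1\{|h|>\beta\})=0.$$

**Lemma 2.2.** *Let $W\ge0$ be integrable but not admissible. Then there are $\lambda,\varepsilon>0$ and a kernel $\tau$, uniformly distributed on $(0,1)$, with the following properties.*

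(i) *$1-\tau\ge\zeta/2$, where $\zeta$ is a uniformly distributed function of the first argument.*

(ii) *Put $t_k=P\{\lambda W>2^k\}$. With probability 1 there is a sequence of pairs $(\underline n,k)$, with $\underline n\in\Lambda$, $\min_j n_j\to\infty$ and $k\to\infty$, on which*
$$U_{\underline n}(1\{\tau<t_k\})\ge\varepsilon2^{-k}.$$

*Proof of Theorem 2.1.* By Sen's theorem, bounded kernels obey the strong law along every array. The usual monotonicity argument then gives $\|H_{\underline n}-H_F\|_\infty\to0$ a.s. Together with Lemma 2.1 this shows that (a) implies (b), and (b) clearly implies (c).

Suppose that (a) fails. Changing signs if necessary, we may assume that $W^+$ is not admissible. Take $\tau$ from Lemma 2.2 for $W^+$, and put $h=H^{-1}(1-\tau)$. This kernel has df $H$. It is bounded below by $H^{-1}(\zeta/2)$, an integrable function of one observation. Sen's and Kolmogorov's theorems therefore give
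$$\liminf_\Lambda U_{\underline n}(h\wedge\beta)\ge E(W\wedge\beta)\quad\text{a.s.}$$
for every $\beta$. Since $\tau<t_k$ implies $h>2^k/\lambda$, property (ii) gives $\limsup_\Lambda U_{\underline n}((h-\beta)^+)\ge\varepsilon/\lambda$. Hence $\limsup_\Lambda U_{\underline n}(h)\ge EW+\varepsilon/\lambda$ a.s. $\square$

We turn to weighted discrepancies, with the convention $0/0=0$.

**Theorem 2.2.** *Let $q$ be continuous on $[0,1]$, positive on $(0,1)$, nondecreasing on some $[0,\delta]$ and nonincreasing on $[1-\delta,1]$, with $\int_0^1dt/q(t)<\infty$. Then*
$$\|(H_{\underline n}-H_F)/q\circ H_F\|_\infty\to0\quad\text{a.s. along }\Lambda \tag{2.5}$$
*holds for all kernels if and only if $1/q(\tau)$, with $\tau$ uniform on $(0,1)$, is admissible for $\Lambda$.*

*Proof.* Attach an independent uniform variable to each observation. Randomizing at the atoms of $H_F$, we may write $h=H_F^{-1}(\tau)$ with a uniformly distributed kernel $\tau$. It is thus enough to prove sufficiency for $h=\tau$, and here we use Wellner's argument. For $\eta\le\delta$, Theorem 2.1 gives
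$$\sup_{t\le\eta}\frac{H_{\underline n}(t)}{q(t)}\le U_{\underline n}\Big(\frac{1\{\tau\le\eta\}}{q(\tau)}\Big)\to\int_0^\eta\frac{dt}{q(t)}\quad\text{a.s.}$$
The same integral bounds $t/q(t)$ for $t\le\eta$. The right end is treated alike, and on $[\eta,1-\eta]$ unweighted convergence applies. Letting $\eta\to0$ proves (2.5).

Conversely, suppose by symmetry that $W=1\{\tau\le\delta\}/q(\tau)$ is not admissible, and take the kernel of Lemma 2.2. For large $k$ we have $q(t_k)=\lambda2^{-k}$, and $2^kt_k\to0$. So the upper limit in (2.5) is a.s. at least $\varepsilon/\lambda$. $\square$

## 3. Strong Laws for Generalized L-Statistics and Optimal Moment Conditions

Norms in this section refer to Lebesgue measure on $(0,1)$.

**Theorem 3.1.** *Let $W$ have df $H$, let $g$ be Borel-measurable, and let $1\le r<\infty$ with $E|g(W)|^r<\infty$. Then*
$$\|g\circ H_{\underline n}^{-1}-g\circ H^{-1}\|_r\to0\quad\text{a.s. along }\Lambda \tag{3.1}$$
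*holds for all kernels with $H_F=H$ if and only if $|g(W)|^r$ is admissible.*

*In that case, let the scores $\psi_{\underline n},\psi$ be bounded in $L_{r'}$, where $1/r+1/r'=1$, and let $\int_0^t\psi_{\underline n}\to\int_0^t\psi$ along $\Lambda$ for every $t$. Then a.s. along $\Lambda$*
$$\int_0^1\psi_{\underline n}\;g\circ H_{\underline n}^{-1}\,dt\to\int_0^1\psi\;g\circ H^{-1}\,dt. \tag{3.2}$$

*Proof.* We use van Zwet's device. By Luzin's theorem, $g$ agrees with a continuous function outside a Borel set of arbitrarily small $H$-measure. By Sen's theorem, the $H_{\underline n}$-measure of that set converges a.s. to its $H$-measure. Since $H_{\underline n}^{-1}\to H^{-1}$ almost everywhere, it follows that a.s. $g\circ H_{\underline n}^{-1}\to g\circ H^{-1}$ in measure. Lemma 2.1, applied to $|g(h)|^r$, supplies the uniform integrability needed for (3.1). Hölder's inequality and approximation of $g\circ H^{-1}$ by step functions then give (3.2).

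If $|g(W)|^r$ is not admissible, Theorem 2.1 provides a kernel $h'$ with this law which violates the strong law. Using an extra uniform variable, choose $h$ with df $H$ and $|g(h)|^r=h'$. Then $\|g\circ H_{\underline n}^{-1}\|_r^r=U_{\underline n}(h')$, so (3.1) fails. $\square$

For moment classes the criterion becomes a simple count. Put $N(s)=\max_JN_J(s)$.

**Corollary 3.1.** *Let $\phi\ge1$ be nondecreasing on $[0,\infty)$, with $\phi(2x)\le C\phi(x)$. All kernels with $E|h|\phi(|h|)<\infty$ obey the strong law along $\Lambda$ if and only if, for some $a$,*
$$N(s)=O(\phi(2^s)). \tag{3.3}$$
*In particular, $E|h|<\infty$ suffices if and only if $N$ is bounded for some $a$.*

*Proof.* Assume (3.3). We have $x^{1/Q}\le2+2^{1-Q}x$ for $x\ge 0$ and $Q\ge1$. Also $\sum_vN_{J,v}(s)=N_J(s)$. Hence both $\nu(k)$ and $\omega(k)$ are at most a constant times
$$1+\max_{s\le k}N(s)+\sum_{i\ge0}2^{-2^i}N(k+i)=O(\phi(2^k)).$$
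The moment condition therefore implies (2.3) and (2.4).

If (3.3) fails for every $a$, choose $s_1<s_2<\cdots$ such that $N(s_a)\ge2^a\phi(2^{s_a})$ for $D=D^a$. Let $W=2^{s_a+1}$ with probability $2^{-a-s_a}/\phi(2^{s_a})$, and let $W=0$ otherwise. Then $EW\phi(W)<\infty$. Since $\nu_1(k)\ge N(k)$, condition (2.3) fails for $\lambda=1$ and every $a$. $\square$

**Examples 3.1**

(i) *Nearly balanced samples.* Let $b$ be nondecreasing on $[2,\infty)$, with $2\le b(x)\le x$ and $\log b(x^2)\le C\log b(x)$. Let $\Lambda$ be defined by
$$\max_j n_j\le b(\min_j n_j)\min_j n_j .$$
Counting the possible differences between coordinates shows that $N(k)=O((\log b(2^k))^{c-1})$ and that $\nu_0(k)$ has exactly this order. Thus $W$ is admissible if and only if
$$E|W|\big(\log b(2+|W|)\big)^{c-1}<\infty .$$
Bounded ratios of sample sizes require only a finite mean. Logarithmic ratios require the factor $(\log\log|W|)^{c-1}$.

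(ii) *Condition A.* Let $c\ge2$ and $b(x)=x$ in (i). This array satisfies Condition A, yet admissibility is exactly Sen's condition. Let $q$ be as in Theorem 2.2 with $q(t)=t\log^2(1/t)$ near $0$. Then $1/q$ is integrable but not admissible, so (2.5) fails for some kernel. Theorem 2.2\* of Helmers et al. (1988) is therefore incorrect as stated, and our Theorem 2.2 gives the hypothesis it needs. Their one-sample results are not affected.

(iii) *One size determined by the others.* Let $c\ge2$ and $n_c=\Phi(n_1,\dots,n_{c-1})$, where $\Phi$ is any function nondecreasing in each variable. Fix the differences between the dyadic exponents of $n_1,\dots,n_{c-1}$. The corresponding points of $D$ are totally ordered. Hence $N_J(s)=O(s^{c-2})$ when $J$ involves all the samples, and for other $J$ this bound is trivial. So $E|h|(\log(2+|h|))^{c-2}<\infty$ suffices.

(iv) *Monotonicity is not needed.* Let $c=2$, and let $\Lambda$ consist of the points $(2^{A+bi},2^{A-i})$, where $A=10^b$, $b\ge1$ and $1\le i\le b$. Then $D$ contains arbitrarily large sets of mutually incomparable points. Nevertheless $N$ is bounded for each degree, so a finite mean always suffices.

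(v) *The degree matters.* Take instead the points $(2^{A+i},2^{A-2i})$, where $A=10^b$ and $0\le i\le A/4$. For degree $(1,1)$ we have $N\le1$, and a finite mean suffices. For degree $(2,1)$ we have $N(3A)\ge A/4$, and Corollary 3.1 requires $\phi(x)$ to be at least of order $\log x$.

(vi) *The tail bound cannot be omitted.* Take degree $(1,1)$, $s_b=2^{4^b}$, and the points $(2^i,2^{s_b-i})$ with $s_b/4<i\le s_b/2$. Let $W=2^{s_b-b+1}$ with probability $2^{-s_b}$, and let $W=0$ otherwise. For each $\lambda$, the weight $\nu$ is bounded on the levels occupied by $\lambda W$, so (2.3) holds. But $\omega(s_b-b)\ge2^{2^b-1}$, so (2.4) fails. $\square$

## 4. Proofs and an Extension

From now on $C$ and $\eta$ denote positive constants depending only on $m$, which may change from line to line.

We first prove a maximal inequality in a Poisson model. Let $F_j$ be the law of the argument $j\in M$. Let $E_k$, $k\ge0$, be disjoint measurable sets of values of the $m$ arguments, and put
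$$h_k=2^k1_{E_k},\qquad p_k=Eh_k,\qquad h_{J,k}(x_J)=E(h_k\mid x_J).$$
We call $k$ the *level*. Note that $\sum_k2^{-k}h_{J,k}\le1$.

Take independent Poisson processes with intensities $4F_j\otimes dt$, $j\in M$, $t>0$. Give each point one of four colours $\alpha$, independently and uniformly. Given $u$, let $\Pi_j$ be the counting measure of the values of the points with time at most $2^{u_j}$. Its part $\Pi_j^\alpha$ of colour $\alpha$ has intensity $\mu_j=2^{u_j}F_j$. A subscript $A\subset M$ on a measure denotes the product over $j\in A$. For bounded $f\ge0$,
$$E\Big(\int f\,d(\Pi^\alpha-\mu)_A\Big)^2=\int f^2\,d\mu_A, \tag{4.1}$$
$$\int f\,d\Pi^\alpha_A\le\Big|\int f\,d(\Pi^\alpha-\mu)_A\Big|+\sum_{A'\subsetneq A}\int f\,d\Pi^\alpha_{A'}\,d\mu_{A\setminus A'}. \tag{4.2}$$
The same relations hold for $(\Pi,4\mu)$. Expected sums over distinct points are computed by the Mecke formula; see Last and Penrose (2017).

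For $v\in D_J$ put
$$\kappa(v)=\sup\{|u|:u\in D,\ u_J=v\},\qquad f_v=\sum_{k\le\kappa(v)}h_{J,k},\qquad V_v=2^{-|v|}\int f_v\,d\Pi_J .$$
If $\kappa(v)\ge k$, then $\omega_v(k)\ge1$. Hence for $J\neq\emptyset$,
$$\#\{v\in D_J:\ |v|=i,\ \kappa(v)\ge k\}\le\nu_1(k),\qquad i\le k. \tag{4.3}$$
Let $G$ be the event that, for all $i\ge a$, each process has at most $2^{i+3}$ points up to time $2^i$.

**Lemma 4.1.** *If $p=\sum_kp_k\le1$, then*
$$P\Big(G\cap\Big\{\sup_{u\in D}V_u>C\Big\}\Big)\le C\Delta,\qquad 
\Delta=\sum_kp_k\nu_1(k)+p\,\sup_k\big(p_k\omega(k)\big)^{1/2}.$$

*Proof.* We prove the assertion for each $D_J$, by induction on the size of $J$. For $J=\emptyset$ we have $V\le1$. Fix $J\ne\emptyset$. By induction there is a constant $R\ge1$ such that the event
$$G'=G\cap\{V_v\le R\text{ for all }A\subsetneq J,\ v\in D_A\}$$
satisfies $P(G\setminus G')\le C\Delta$. In what follows $u$ ranges over $D_J$. We repeatedly use $\kappa(u_A)\ge\kappa(u)\ge|u|$.

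*Step 1: levels $k\ge|u|$.* Fix $x_J$ and put $Y(k)=\sum_{l\le k}h_{J,l}(x_J)\le2^k$. For $0<\rho<Y(\infty)$, let $k(\rho)$ be the least $k$ with $Y(k)\ge\rho$. Then
$$I:=\int_0^{Y(\infty)}\nu_1(k(\rho))\,d\rho=\sum_kh_{J,k}\nu_1(k),\qquad \int I\,dF_J\le\Delta .$$
If $2^{|u|-1}<\rho\le2^{|u|}<f_u$, then $|u|\le k(\rho)\le\kappa(u)$. So (4.3) gives
$$\sum_u2^{|u|}1\{f_u>2^{|u|}\}\le2I .$$
Outside probability $C\Delta$, therefore, $f_u\le2^{|u|}$ at all tuples of $\Pi_J$, for all $u$.

Let $f_u'=(f_u-Y(|u|-1))1\{f_u\le2^{|u|}\}$. If $Y(|u|-1)<\rho<f_u$, then again $|u|\le k(\rho)\le\kappa(u)$. Hence
$$\sum_u2^{-|u|}f_u'^{\,2}\le\sum_u2^{-|u|}\int_{Y(|u|-1)}^{f_u}2\rho\,1\{\rho\le2^{|u|}\}\,d\rho\le4I .$$
Apply (4.1), Chebyshev's inequality and (4.2). On $G'$, outside probability $C\Delta$, the levels $k\ge|u|$ contribute at most $1+5^mR$ to every $V_u$.

*Step 2: choice of a core.* Give each tuple of $\Pi_J$ the weight $2^{-|u|}\sum_{k<|u|}h_{J,k}$, which is at most 1. For a tuple $x_K$ of $\Pi_K$, let $d(x_K)$ be the total weight of its extensions. Suppose that $G'$ holds and that $d(\emptyset)>T^{\#J}$ for some $u$, where $T$ is a large constant.

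Choose a largest $K$ for which some $x_K$ satisfies $d(x_K)>T^{\#(J\setminus K)}$. Then $K\neq J$. Moreover, the extensions of $x_K$ through any one further point have total weight at most $d(x_K)/T$.

The levels $k<|u_K|$ contribute at most $8^m$ to $d(x_K)$. Every other level below $|u|$ lies in one of the sets
$$\mathcal L=\{k:\ |u_A|\le k<|u_B|\text{ for all }K\subset A\subsetneq B\},\qquad K\subsetneq B\subset J;$$
take $B\supset K$ minimal with $|u_B|>k$. So for some $B$ the levels in $\mathcal L$ contribute an amount $d'\ge2^{-m-1}d(x_K)$.

None of these choices involves the colours. Condition on the uncoloured processes, and consider the part of $d'$ which comes from extensions having all their points outside $K$ of colour $\alpha$. Its mean is at least $4^{-m}d'$. Its variance is at most $m\,d'd(x_K)/T$, since extensions disjoint outside $K$ are coloured independently. For large $T$, with conditional probability at least $1/2$, all four of these parts exceed $\eta T$. It suffices to bound the probability of this coloured event for each fixed pair $K\subsetneq B$.

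*Step 3: averaging outside $B$.* Write $S=J\setminus B$, $v=u_K$, $z=u_S$ and $t=|u_B|$. Define random functions of $x_B$ by
$$g_k^\alpha=9^{-\#S}2^{-|z|}\Big|\int h_{J,k}\,d(\Pi^\alpha-\mu)_S\Big|,\qquad 
\bar g_k=9^{-\#S}2^{-|z|}\int h_{J,k}\,d(\Pi+\mu)_S,$$
and $\hat g_k^\alpha=2^{-k/2}(g_k^\alpha)^{3/2}$. If $S=\emptyset$, the first two equal $h_{J,k}$. All three depend on $u$ only through $z$, and $g_k^\alpha\le\bar g_k$. We have $Eg_k^\alpha\le h_{B,k}$, and (4.1) gives $E(g_k^\alpha)^2\le2^{k-|z|}h_{B,k}$. By the Cauchy-Schwarz inequality,
$$E\int\hat g_k^\alpha\,dF_B\le2^{-|z|/2}p_k. \tag{4.4}$$
Put
$$w^\alpha=2^{-t}\sum_{k\in\mathcal L}g_k^\alpha,\qquad 
b_A=2^{-|u_A|}\sum_{k<t}\int\bar g_k\,dF_{B\setminus A}\quad(K\subset A\subsetneq B),$$
so that $\int w^\alpha d\mu_{B\setminus A}\le b_A$.

Let $T_1$ be a constant, to be fixed in Step 5. If $T$ is large enough, the event of Step 2 implies, with $x_K$ held fixed,
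$$\sum_k2^{-k}\bar g_k\le1\text{ everywhere},\qquad \int b_A\,d\Pi_{A\setminus K}\le R\quad(K\subset A\subsetneq B), \tag{4.5}$$
$$\int w^\alpha\,d\Pi^\alpha_{B\setminus K}>T_1+1+2^mR\quad\text{for all four colours}. \tag{4.6}$$
The first inequality follows from $G$. For the second, expand $(\Pi+\mu)_S$ and bound each term by the corresponding $V_{u_{A\cup S'}}\le R$, $S'\subset S$. For (4.6), apply (4.2) in the arguments $S$; its lower-order terms are bounded by $V_{u_{B\cup S'}}\le R$, $S'\subsetneq S$.

Conditions (4.5) and (4.6) do not involve the processes indexed by $K$. Let $\mathcal Z$ be the $\sigma$-field of the coloured processes indexed by $S$. Let $\Psi_v(x_K)$ be the conditional probability, given $\mathcal Z$, that both conditions hold for some $u$ with $u_K=v$. Taking the expected number of possible cores, we see that it remains to prove
$$\sum_{v\in D_K}2^{|v|}\,E\int\Psi_v\,dF_K\le C\Delta. \tag{4.7}$$

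Given $\mathcal Z$ and $x_K$, we need only consider those $u$ for which the first inequality of (4.5) holds and $b_K\le R$. Sums below are restricted accordingly. For these $u$ we have $\hat g_k^\alpha\le\bar g_k$.

An *edge* of colour $\alpha$ is a tuple of $\Pi^\alpha_{B\setminus K}$ at which $w^\alpha>0$ and all $b_A\le R$. Call it *crowded* if $b_A>(w^\alpha)^4$ for some $K\subsetneq A\subsetneq B$. Let $w_*^\alpha$ be $w^\alpha$ times the indicator of the conditions defining a crowded edge. Consider two events:

- $\mathcal C^\alpha$: either $|\int w_*^\alpha\,d(\Pi^\alpha-\mu)_{B\setminus K}|>1$, or two uncrowded edges of colour $\alpha$ share a point.
- $\mathcal M^\alpha$: some family of pairwise disjoint edges of colour $\alpha$ has total $w^\alpha$-weight above $T_1$.

If (4.5) holds and $\mathcal C^\alpha$ does not, then by (4.2) the crowded edges weigh at most $1+2^mR$, and the other edges are pairwise disjoint. So (4.5) and (4.6) imply $\mathcal C^\alpha\cup\mathcal M^\alpha$ for each colour. Therefore three of the $\mathcal C^\alpha$ or two of the $\mathcal M^\alpha$ occur. Events of different colours are independent given $\mathcal Z$.

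*Step 4: three events $\mathcal C^\alpha$.* Write $w=w^\alpha$. A crowded edge satisfies $w^2\le w^{3/2}b_A^{1/8}$ for some $A$. Let $\chi$ be the indicator of the conditions defining an uncrowded edge. Then $\chi\le wb_A^{-1/4}$ and $\chi\le w^{3/2}b_A^{-3/8}$. So the expected number of pairs of uncrowded edges which agree exactly in the arguments $A\setminus K$ is at most
$$\int\Big(\int\chi\,d\mu_{B\setminus A}\Big)^2d\mu_{A\setminus K}\le\int\chi\,b_A^{3/4}\,d\mu_{B\setminus K}\le\int w^{3/2}b_A^{3/8}1\{b_A\le R\}\,d\mu_{B\setminus K}.$$
Hölder's inequality with the summable weights $2^{-(t-k)/2}$ gives
$$w^{3/2}\le C2^{-t}\sum_{k\in\mathcal L}2^{-(t-k)/4}\hat g_k,\qquad \hat g_k=\sum_\alpha\hat g_k^\alpha .$$
Together with (4.1), these bounds give $P(\mathcal C^\alpha\mid\mathcal Z)\le C\sum_{K\subsetneq A\subsetneq B}\pi_A$, where
$$\pi_A=2^{-|v|}\sum_k2^{-(t-k)/4}\int\hat g_k\,b_A^{1/8}1\{b_A\le R\}\,dF_{B\setminus K}. \tag{4.8}$$
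Here we set $A'=K\cup(B\setminus A)$ and sum over $\max(|u_A|,|u_{A'}|)\le k<t$, a range which contains $\mathcal L$. Note that $\pi_A\le Cb_K$. Also $\pi_A$ depends on $u$ only through $z$, $t$, $i=|u_A|$ and $l=|v|$, since $|u_{A'}|=t-i+l$.

For given $v,t,i$, let $n_v$ and $n_v'$ be the numbers of values taken by $u_A$ and by $u_{A'}$. These two projections, together with $z$, determine $u$. Using $\min(1,y)\le y^{1/2}$, we find that the present contribution to $\Psi_v$ is at most
$$\min\Big(1,\ C\sum_{A,z,t,i}n_vn_v'\,b_K\pi_A^2\Big)\le C\sum_{A,z,t,i}(n_v+n_v')\,b_K^{1/2}\pi_A. \tag{4.9}$$
For each $k$ in the range of (4.8), inequality (4.3) applied to $A$ and to $A'$ gives
$$\sum_{|v|=l}(n_v+n_v')\le2\nu_1(k).$$

Insert (4.9) into (4.7), use this count, and then extend the range of $k$ to all $k<t$. For fixed $z$, $t$, $x_B$ and $\mathcal Z$, the quantity $b_K$ is proportional to $2^{-l}$ and $b_A$ is proportional to $2^{-i}$. Both are restricted to be at most $R$. Hence the sums over $l$ and $i$ are bounded geometric series. By (4.4), what remains is at most
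$$C\sum_z\sum_k\sum_{t>k}2^{-|z|/2}\,2^{-(t-k)/4}\,p_k\nu_1(k)\le C\Delta .$$

*Step 5: a bound for $\mathcal M^\alpha$.* For $k\in\mathcal L$ put
$$Q_k=2^{t-k},\qquad\gamma_k=2^{-k}g_k^\alpha,\qquad 
\sigma_k=\sigma_k^\alpha=\frac{2^{-|v|}}{2R}\int\hat g_k^\alpha\,dF_{B\setminus K}\le\frac12 .$$
Thus $w=\sum_k\gamma_k/Q_k$, $\sum_k\gamma_k\le1$, and $\int\gamma_k^{3/2}d\mu_{B\setminus K}=2RQ_k\sigma_k$. Set
$$\theta=\tfrac13\min_{k\in\mathcal L}Q_k\log(1/\sigma_k).$$
We may assume $\theta<\infty$, since otherwise there are a.s. no edges.

Suppose that $w>1/\theta$ at some point. The levels with $Q_k>2/w$ contribute at most $w/2$ to $w$, and the remaining $Q_k$ have sum at most $4/w$. So some $k$ satisfies
$$Q_k\le2/w<2\theta,\qquad\gamma_k\ge(Q_kw)^2/8\ge(Q_k/\theta)^2/8 .$$
For this $k$ we have $e^{\theta w}\le e^{2\theta/Q_k}\le C\gamma_k^{3/2}e^{3\theta/Q_k}$. Where $w\le1/\theta$ we use $e^{\theta w}-1\le2\theta w$. It follows that
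$$\int(e^{\theta w}-1)\,d\mu_{B\setminus K}\le2R\theta+C\sum_{Q_k<2\theta}Q_k\sigma_ke^{3\theta/Q_k}\le C_1\theta, \tag{4.10}$$
with $C_1$ depending only on $m$.

Now sum $\prod(e^{\theta w}-1)$ over all families of pairwise disjoint edges, including the empty family. By the Mecke formula and (4.10), the sum has conditional expectation at most $e^{C_1\theta}$. On $\mathcal M^\alpha$ it exceeds $e^{T_1\theta}$, as one sees by summing over the subfamilies of a heavy family. Choosing $T_1=C_1+6$, we obtain
$$P(\mathcal M^\alpha\mid\mathcal Z)\le\max_{k\in\mathcal L}(\sigma_k^\alpha)^{2Q_k}. \tag{4.11}$$

*Step 6: two events $\mathcal M^\alpha$.* We use the elementary inequality
$$\min\Big(1,\sum_{t>k}y^{2^{t-k}}\Big)\le2\min(1,y),\qquad y\ge0. \tag{4.12}$$
For given $v,z,t$ there are at most $N_{B,v}(t)\le\omega_v(k)^{Q_k}$ points $u$, and $\sigma_k^\alpha$ does not depend on $t$.

If $K\ne\emptyset$, one colour is enough. Every $k\in\mathcal L$ satisfies $k\ge|v|$. By (4.11) and (4.12), the contribution of that colour to $\Psi_v$ is at most
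$$2\sum_z\sum_{k\ge|v|}\omega_v(k)\,\sigma_k^2\,1\{\sigma_k\le1/2\}.$$
Multiply by $2^{|v|}$ and sum first over $|v|=l\le k$, using (2.2). Since $\sigma_k$ is proportional to $2^{-l}$, the sum over $l$ is geometric. The result is at most $C\sum_{z,k}\nu_1(k)\int\hat g_k^\alpha\,dF_{B\setminus K}$. By (4.4), this contributes at most $C\Delta$ to (4.7).

If $K=\emptyset$, use two colours $\alpha\neq\alpha'$ and multiply their bounds (4.11). For $k'\le k<t$,
$$N_B(t)(\sigma_k^\alpha)^{2Q_k}(\sigma_{k'}^{\alpha'})^{2Q_{k'}}\le y^{Q_k},\qquad 
y=\omega(k)\big(\sigma_k^\alpha\,\sigma_{k'}^{\alpha'}\,2^{1-2^{k-k'}}\big)^2 .$$
The variables $\sigma_k^\alpha$ and $\sigma_{k'}^{\alpha'}$ are independent, being determined by different colours. Apply (4.12), $\min(1,y)\le y^{1/2}$ and (4.4). The contribution to (4.7) is at most
$$C\sum_z2^{-|z|}\sum_{k'\le k}\omega(k)^{1/2}p_k\,p_{k'}\,2^{-2^{k-k'}}\le Cp\,\sup_k\big(p_k\omega(k)\big)^{1/2}.$$
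This proves (4.7) and completes the induction. $\square$

*Proof of Lemma 2.1.* Fix $\lambda$, and take a large $a$ for which (2.3) and (2.4) hold. Let $E_k=\{2^k<\lambda|h|\le2^{k+1}\}$ for $k\ge k_0$, let $E_k=\emptyset$ otherwise, and put $h'=\sum_kh_k$.

The expected number of pairs consisting of a point $u\in D$ and a tuple of $\Pi_M$ with level above $|u|$ is at most $4^m\sum_kp_k\nu_0(k)$. This sum, $p$ and $\Delta$ all tend to zero as $k_0\to\infty$. By Lemma 4.1,
$$\limsup_{k_0\to\infty}P\Big\{\sup_{u\in D}2^{-|u|}\int h'\,d\Pi_M>C\Big\}\le1-P(G). \tag{4.13}$$

We realize the Poisson model by the usual decoupling through a random partition. The observations of sample $j$ arrive at the times of a Poisson process of rate $4m_j$. Each is assigned at random to one of the $m_j$ arguments of that sample. Outside an event of the arrival times whose probability vanishes as $a\to\infty$, the first $2^{i+1}$ observations of every sample arrive by time $2^i$, for all $i\ge a$.

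Condition on the observations and the times, and select an $\underline n$ at which $U_{\underline n}(h')$ is large, if there is one. The correctly assigned tuples carry a fraction of the sum defining $U_{\underline n}(h')$. This fraction lies in $[0,1]$ and has mean $\rho=\prod_jm_j^{-m_j}$. It is therefore at least $\rho/2$ with probability at least $\rho/2$. Hence (4.13) gives
$$\lim_{a\to\infty}\ \limsup_{k_0\to\infty}\ P\Big\{\sup_{\underline n\in\Lambda,\ \min_jn_j\ge2^a}U_{\underline n}(h')>C\Big\}=0 .$$
Since $\lambda|h|1\{\lambda|h|>2^{k_0}\}\le2h'$, the limit in Lemma 2.1 is a.s. at most $2C/\lambda$. As $\lambda$ is arbitrary, the lemma follows. $\square$

*Proof of Lemma 2.2.* Fix $\lambda$ for which Definition 2.1 fails, and put $p_k=2^k(t_k-t_{k+1})$. By monotonicity in $a$, one of the following holds for every $a$:
$$\text{(1) }\sum_kp_k\nu_0(k)=\infty,\qquad\text{(2) }\sum_kp_k\nu_1(k)=\infty,\qquad\text{(3) }\sup_k2^kt_k\,\omega(k)=\infty .$$
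We use only $a\ge m$, and only levels so high that $2^kt_k\le1/2$.

*Cells.* To each argument $j$ and each $i\ge m$, assign a block of $2^{i-m}$ observations of its sample, with indices in $(2^{i-1},2^i]$. All blocks can be taken disjoint. The *cell* of $v\in D_J$ is the product of the blocks $(j,v_j)$, $j\in J$. Different points have disjoint cells, and the cell of $v$ contains at least $\gamma2^{|v|}$ tuples, where $\gamma=2^{-m^2}$.

Say that a set $E_k$ *succeeds* if the cell of some $u\in D^a$ has at least $\frac12\gamma^22^{|u|-k}$ tuples in $E_k$. In that case $U_{\underline n}(1_{E_k})\ge\varepsilon2^{-k}$ for some $\underline n\in\Lambda$ with $\min_jn_j\ge2^a$, where $\varepsilon=\gamma^22^{-m-1}$.

*Imitating independence.* Let each observation be an infinite sequence of independent uniform variables. We construct the $E_k$ in stages, using a different coordinate for each stage. Thus the stages are independent.

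In a given stage, let $\xi_J$ be the fractional part of $L\prod_{j\in J}x_j$, for nonempty $J\subset M$. The values of the various $\xi_J$ on finitely many cells correspond to distinct monomials in independent uniform variables. A nontrivial linear combination of these monomials has an absolutely continuous law. By the Riemann-Lebesgue lemma, the values converge jointly in law to independent uniform variables as $L\to\infty$.

Each stage involves only finitely many cells, and conditions of the form "$\xi_J$ lies in an interval". We therefore calculate as if these values were independent and uniform. We then fix $L$ so large that the probabilities of the $E_k$ and of success are within a factor 2 of those calculated.

*A binomial estimate.* Let $Q\ge1$ be a power of two, $r=\lceil\gamma Q/2\rceil$, and $0<\rho,\theta\le1$. Consider $N$ groups of independent trials with success probability $\theta\rho$, each group containing at least $\gamma Q/\rho$ trials. Then
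$$P\{\text{some group has at least }r\text{ successes}\}\ge\eta\min(1,N\theta^r). \tag{4.14}$$
Indeed, take first one group and $\theta=1$. The probability is at least $1/2$ if $\gamma Q\ge2$, and at least $1-e^{-\gamma}$ otherwise. Retaining each success with probability $\theta$ keeps $r$ specified successes with probability $\theta^r$. Independence of the groups now gives (4.14).

Suppose that $E_k$ depends only on the arguments in $J$, and let $Q=2^{s-k}$ with $s\ge k$. If $r$ tuples of the cell of a point $v'\in D_J$ with $|v'|=s$ lie in $E_k$, then $E_k$ succeeds. In particular,
$$E_k=\{\xi_J<\theta2^{-k}\}\ \text{ succeeds with probability at least }\eta\min(1,N_J(s)\theta^r). \tag{4.15}$$

*Case (1).* For stage $a$ choose a finite set of levels, all higher than those used before, over which $\sum p_k\nu_0(k)\ge1$ for $D=D^a$. Put $E_k=\{\xi_M\in I_k\}$, with disjoint intervals $I_k$ of lengths $2^{-k-1}p_k$. Count the tuples which lie in the cell of some $u$ and in some $E_k$ with $k\ge|u|$. This is a sum of independent indicators with mean at least $\gamma/2$. So some $E_k$ of the stage succeeds with probability at least $\eta$.

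*Case (2).* Let $a=a_k\to\infty$ so slowly that the series still diverges. Each level is a stage. We construct $E_k$ with calculated probability at most $2^{-k-1}p_k$ which succeeds with probability at least $\eta\min(1,p_k\nu_1(k))$.

Take $K$ and $i\le k$ attaining the maximum in (2.2). For each $v$ in that sum with $\omega_v(k)>0$, take $J_v$ and $s_v$ attaining the maximum in (2.1). Put $Q_v=2^{s_v-k}$.

Suppose first that the $v$ with $Q_v\le2/\gamma$ supply at least half of $\nu_1(k)$. These involve boundedly many pairs $(J,s)$, and $\omega_v(k)\le N_{J_v,v}(s_v)$. Hence $N_J(s)\ge\eta\nu_1(k)$ for one such pair. Here $r=1$, and (4.15) with $\theta=p_k/2$ gives the required set.

Otherwise, the $v$ with $Q_v>2/\gamma$ and a common value $J_v=J$ supply at least $\eta\nu_1(k)$. We have $J\neq K$, since $s_v>k\ge i$. Let $\mathcal V_e$, $e=0,1,\dots$, consist of those among them with $2^e\le\omega_v(k)<2^{e+1}$. Since $\sum_e2^{-e}<\infty$, some $e$ satisfies $4^e\#\mathcal V_e\ge\eta\nu_1(k)$. Put
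$$E_k=\{\xi_K<4^e2^{-i-1}p_k,\quad\xi_J<4^{-e}2^{i-k}\}.$$
With probability at least $\eta\min(1,p_k\nu_1(k))$, the first inequality holds for some $x_K$ in the cell of some $v\in\mathcal V_e$. Given such a tuple, apply (4.14) to its extensions in the $N_{J,v}(s_v)$ cells above $v$, with $\rho=2^{i-k}$, $\theta=4^{-e}$ and $Q=Q_v$. Since $r\le Q_v/2$,
$$N_{J,v}(s_v)\,\theta^r\ge\big(2^{-e}\omega_v(k)\big)^{Q_v}\ge1 .$$
So $E_k$ succeeds with conditional probability at least $\eta$, as required.

*Case (3).* For stage $a$ choose an increasing level $k=k_a$ with $2^kt_k\omega(k)\ge4$ for $D=D^a$, and with $t_{k_a}\le t_{k_{a-1}}/2$. Use (4.15) with $\theta=2^kt_k/4$ and a pair $(J,s)$ attaining $\omega(k)$. Since $r\le Q$, we have $N_J(s)\theta^r\ge1$. So $E_k$ succeeds with probability at least $\eta$.

*Conclusion.* In each case the Borel-Cantelli lemma shows that a.s. infinitely many stages succeed. Let $\ell$ be the largest $k$ for which the arguments lie in $E_k$, with $\ell=-1$ if there is none. In each case the construction ensures that $P\{\ell\ge k\}\le t_k$ for $k\ge0$, and that $P\{\ell=-1\}\ge1/2$. Let $\zeta$ be an unused coordinate of the first argument, and define
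$$\tau=P\{\ell>k\}+(1-\zeta)P\{\ell=k\}\quad\text{on }\{\ell=k\}.$$
Then $\tau$ is uniform, $1-\tau\ge\zeta/2$, and $\tau<t_k$ a.s. on $E_k$. $\square$

For independent summands no core is needed, and the criterion simplifies.

**Theorem 4.1.** *Let $W_{\underline i}$, $\underline i\in\mathbb N^c$, be independent copies of an integrable r.v. $W$, and take the degree $(1,\dots,1)$. The averages over $\underline i\le\underline n$ converge a.s. to $EW$ along $\Lambda$ if and only if Definition 2.1 holds with $\nu$ replaced by $\nu_0$ and $\omega(k)$ replaced by*
$$\omega^M(k)=\max_{s\ge k}N_M(s)^{2^{k-s}} .$$

*Proof.* Averages of bounded functions of $W$ converge by Smythe (1973). For sufficiency, define the levels $k\ge k_0$ and the $p_k$ as in the proof of Lemma 2.1, and use the boxes $\prod_j[1,2^{u_j+1}]$, $u\in D$. Outside probability $C\sum_kp_k\nu_0(k)$, no box contains a term with level at least $|u|$.

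For the levels below $|u|$, the calculation (4.10) applies with $K=S=\emptyset$, $R=1$ and $\sigma_k=p_k/2$. By Chernoff's inequality, their average exceeds $C$ with probability at most $\max_kp_k^{2Q_k}$. By (4.12), this occurs in some box with probability at most $2\sum_k\omega^M(k)p_k^2$. Both probabilities vanish as $k_0\to\infty$. Letting $\lambda\to\infty$ proves convergence.

Conversely, suppose that the condition fails for $W^+$, say. The estimates of Cases (1) and (3) apply directly to the independent events $\{2^k<\lambda W_{\underline i}\le2^{k+1}\}$ and $\{\lambda W_{\underline i}>2^k\}$. Fix $\beta>0$ and $a$. With probability at least $\eta$, there is an $\underline n\in\Lambda$ with $\min_jn_j\ge2^a$ at which the average of $(W-\beta)^+$ is at least $\varepsilon/(2\lambda)$.

Select this $\underline n$ as a function of the positive parts of the summands. Given those parts, the average of $(W+\beta)^-$ has expectation at most $E\{(W+\beta)^-\mid W\le0\}$, read as zero if $P\{W\le0\}=0$. For large $\beta$, Markov's inequality and convergence of the part truncated to $[-\beta,\beta]$ show that the full average exceeds $EW+\varepsilon/(4\lambda)$ at some such $\underline n$. The probability of this is at least $\eta/2$ for all large $a$, so the strong law fails. $\square$

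## References

Erdős, P., Rado, R.: Intersection theorems for systems of sets. J. London Math. Soc. **35**, 85–90 (1960)

Gadidov, A.: Sectorial convergence of U-statistics. Ann. Probab. **33**, 816–822 (2005)

Gut, A.: Strong laws for independent identically distributed random variables indexed by a sector. Ann. Probab. **11**, 569–577 (1983)

Helmers, R., Janssen, P., Serfling, R.: Glivenko-Cantelli properties of some generalized empirical df's and strong convergence of generalized L-statistics. Probab. Theory Relat. Fields **79**, 75–93 (1988)

Hoeffding, W.: The strong law of large numbers for U-statistics. Univ. of North Carolina Institute of Statistics Mimeo Series, No. 302 (1961)

Hoffmann-Jørgensen, J.: Sums of independent Banach space valued random variables. Studia Math. **52**, 159–186 (1974)

Indlekofer, K.-H., Klesov, O.I.: Strong law of large numbers for multiple sums whose indices belong to a sector with function boundaries. Theory Probab. Appl. **52**, 711–719 (2008)

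Janson, S.: Poisson approximation for large deviations. Random Struct. Algorithms **1**, 221–229 (1990)

Last, G., Penrose, M.: Lectures on the Poisson process. Cambridge: Cambridge University Press 2017

Latała, R., Zinn, J.: Necessary and sufficient conditions for the strong law of large numbers for U-statistics. Ann. Probab. **28**, 1908–1924 (2000)

McConnell, T.R.: A two-parameter maximal ergodic theorem with dependence. Ann. Probab. **15**, 1569–1585 (1987a)

McConnell, T.R.: Two-parameter strong laws and maximal inequalities for U-statistics. Proc. R. Soc. Edinburgh **107A**, 133–151 (1987b)

Sen, P.K.: Almost sure convergence of generalized U-statistics. Ann. Probab. **5**, 287–290 (1977)

Smythe, R.T.: Strong laws of large numbers for r-dimensional arrays of random variables. Ann. Probab. **1**, 164–170 (1973)

van Zwet, W.R.: A strong law for linear functions of order statistics. Ann. Probab. **8**, 986–990 (1980)

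Wellner, J.A.: A Glivenko-Cantelli theorem and strong laws of large numbers for functions of order statistics. Ann. Stat. **5**, 473–480 (1977)

Zhang, C.-H.: Sub-Bernoulli functions, moment inequalities and strong laws for nonnegative and symmetrized U-statistics. Ann. Probab. **27**, 432–453 (1999)
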